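# A SHORT PROOF OF MINIMAXITY FOR SHRINKAGE ESTIMATORS IN SCALE MIXTURES OF NORMALS WITH UNKNOWN SCALE PARAMETER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Tan and Gleser (1992) on minimax estimation of the location vector of a scale mixture of normals under quadratic loss. As in their theorem, the dimension is at least three, the mixing variable and its reciprocal have finite means, an independent chi-square estimate of scale is available, and the shrinkage function satisfies a bound and three monotonicity conditions. The main step bounds the cross term of the risk from below by a dilation and from above by a reflection. Comparing the two bounds gives the monotonicity that earlier proofs establish separately. No integration by parts, stochastic ordering or derivative of the shrinkage function is needed.

*Key words and phrases:* Minimax estimators, shrinkage estimators, scale mixture of normals, unknown scale, control variates.

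## 1. Introduction

This paper gives a simpler proof of the main result of Tan and Gleser (1992), their Theorem 2.1. The observation is a $p$-vector $z$ with the two-stage distribution

$$z\mid v\sim N_p(\theta,\tau^2v\Sigma),\qquad v\sim F. \tag{1.1}$$

The location $\theta$ and the scale $\tau^2>0$ are unknown. The positive definite matrix $\Sigma$ and the distribution $F$ on $(0,\infty)$ are given, and $v$ is not observed.

For normal data, Baranchik (1970) found a class of minimax estimators, and Strawderman (1973) allowed the shrinkage function to depend on the variance estimate through a second argument. Mixtures with known scale were treated by Strawderman (1974) and, for general quadratic loss, by Berger (1975). Bravo and MacGibbon (1988) and Tan and Gleser (1992) obtained different classes for mixtures with unknown scale. Surveys are given by Brandwein and Strawderman (2012) and Fourdrinier *et al.* (2018).

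The shortest earlier argument known to us goes back to Strawderman (1974). A compact version, for known scale and $\Sigma=I_p$, appears in Marchand and Strawderman (2019, proof of Theorem 3.3). It applies the identity of Stein (1981) given $v$. It then uses the stochastic ordering of noncentral chi-square laws to show that $v$ times the expected shrinkage factor is nondecreasing in $v$, and it ends with the covariance inequality. For general quadratic loss, Tan and Gleser take the corresponding steps from Berger (1975, pp. 1320–1322). They then handle the unknown scale by a second integration by parts, differentiating the shrinkage function in both arguments.

We keep the plan of conditioning on $v$, but we need no separate monotonicity theorem. The cross term of the risk is placed between two quantities whose difference is a positive multiple of the derivative in question. The lower bound, which is needed anyway, therefore also settles the sign of that derivative. The scale estimate is removed beforehand by a one-line pointwise inequality.

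Section 2 contains the theorem and its proof. Section 3 recovers the application to control variates. Section 4 discusses the origin of the ingredients and determines when the risk inequality is strict. Two routine facts are proved in the Appendix.

## 2. Minimax estimators

Let $z$ follow (1.1), and let $w$ be independent of $z$ with $(m+2)w/\tau^2\sim\chi^2_m$. For a given positive definite matrix $Q$, the loss is

$$L(\delta)=(\delta-\theta)'Q(\delta-\theta)/\tau^2. \tag{2.1}$$

The estimators are

$$\delta_h(z,w)=z-h(s/w,w)\,Q^{-1}\Sigma^{-1}z,\qquad s=z'\Sigma^{-1}Q^{-1}\Sigma^{-1}z. \tag{2.2}$$

Here $h$ is a nonnegative measurable function on $(0,\infty)^2$, and the null event $z=0$ is ignored. With $r(u,w)=uh(u,w)$, the conditions on $h$ are

$$\begin{aligned}&\text{(i) } h(u,w)\text{ is nonincreasing in }u,\\ &\text{(ii) } r(u,w)\text{ is nondecreasing in }u,\\ &\text{(iii) } r(u,w)\text{ is nonincreasing in }w.\end{aligned} \tag{2.3}$$

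THEOREM 2.1. (Tan and Gleser (1992)) *Let $z$ and $w$ be as above, with $p\ge3$ and with $Ez'z$ and $E(z'z)^{-1}$ finite at $\theta=0$. If $h$ satisfies* (2.3) *and, for all $u$ and $w$,*

$$0\le r(u,w)\le r_1:=\frac{2}{E_{\theta=0,\tau^2=1}(z'\Sigma^{-1}z)^{-1}}, \tag{2.4}$$

*then under* (2.1) *the risk of $\delta_h$ is at most that of $z$ for every $\theta$ and $\tau^2$, and $\delta_h$ is minimax.*

*Note.* The original statement also asks that $\sup_u r(u,w)$ be free of $w$, which we do not need. Since $E(1/\chi^2_p)=1/(p-2)$ for $p\ge3$ and is infinite otherwise, the moment conditions say exactly that $p\geq3$ and that $Ev$ and $E(1/v)$ are finite. Moreover

$$r_1=2(p-2)v_0,\qquad v_0=1/E(1/v).$$

PROOF OF THEOREM 2.1. Fix $\theta$ and $\tau^2$. The risks depend only on the law of $(z,w)$, so we may take $w$ independent of $(z,v)$.

Choose a nonsingular $B$ with $B\Sigma B'=I_p$ and $BQ^{-1}B'=A=\operatorname{diag}(a_1,\dots,a_p)$, where $a_i>0$. Multiply $z$, $\theta$ and $\delta_h$ by $B/\tau$, divide $w$ by $\tau^2$, and replace $h(u,w)$ by $h(u,\tau^2w)$. This preserves the losses, (2.3) and (2.4). We may thus assume that $\Sigma=I_p$, $Q=A^{-1}$ and $\tau=1$. Then

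$$s=z'Az,\qquad \delta_h=z-kAz,\qquad Ew=Ew^2=\frac{m}{m+2},$$

where $k=k(z,w)=h(s/w,w)$. Since $ks=w\,r(s/w,w)\le r_1w$,

$$L(z)-L(\delta_h)=2k\,z'(z-\theta)-k^2s\ \ge\ 2k\,z'(z-\theta)-r_1wk. \tag{2.5}$$

*Averaging over $w$.* For fixed $z$, the ratio $k(z,w)/w=r(s/w,w)/s$ is nonincreasing in $w$, by (ii) and (iii). Checking $w\le1$ and $w\ge1$ separately, we get

$$(1-w)\,k(z,w)\ge(w-w^2)\,k(z,1). \tag{2.6}$$

The right side has mean zero over $w$. Hence $E^w[wk(z,w)]\le g(z)$, where $g(z)=E^wk(z,w)$.

Write $E_v$ for expectation given $v$, that is, under $z\sim N_p(\theta,vI_p)$, and put $G(v)=E_vg(z)$ for every $v>0$. By (2.5), the conditional risk difference $\Delta_v=E_v[L(z)-L(\delta_h)]$ satisfies

$$\Delta_v\ge2E_v[g(z)\,z'(z-\theta)]-r_1G(v). \tag{2.7}$$

The function $g$ depends on $z$ only through $s$. By (i), $g$ is nonincreasing in $s$. By (ii), $sg=E^w[w\,r(s/w,w)]$ is nondecreasing in $s$, and by (2.4) it is at most $r_1$. This bound makes the conditional expectations finite and permits the two differentiations below (Lemma A.1).

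*The cross term.* We claim that

$$(p-2)vG(v)\ \le\ E_v[g(z)\,z'(z-\theta)]\ \le\ E_v[g(z)\,|z-\theta|^2]\ =\ (p-2)vG(v)+2v\frac{d}{dv}\{vG(v)\}. \tag{2.8}$$

Let $\phi_v$ be the $N_p(0,vI_p)$ density.

For the first inequality, dilate $z$. Because $sg$ is nondecreasing in $s$, the function

$$t^2E_vg(tz)=t^{2-p}\int g(y)\,\phi_v(y/t-\theta)\,dy$$

is nondecreasing in $t>0$. Its derivative at $t=1$, which equals $(2-p)G(v)+v^{-1}E_v[g(z)\,z'(z-\theta)]$, is therefore nonnegative.

For the second inequality, reflect one coordinate. Let $z^{(i)}$ be $z$ with $z_i$ replaced by $2\theta_i-z_i$. Then $z^{(i)}$ has the same law as $z$, and $s(z)-s(z^{(i)})=4a_i\theta_i(z_i-\theta_i)$. Because $g$ is nonincreasing in $s$,

$$2E_v[\theta_i(z_i-\theta_i)g(z)]=E_v\big[\theta_i(z_i-\theta_i)\{g(z)-g(z^{(i)})\}\big]\le0.$$

Sum over $i$ and use $z'(z-\theta)=|z-\theta|^2+\theta'(z-\theta)$.

Finally, $2v^2\,\partial\phi_v(x)/\partial v=(|x|^2-pv)\phi_v(x)$. Thus $E_v[g(z)|z-\theta|^2]=pvG+2v^2\,dG/dv$, which is the equality in (2.8).

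*Averaging over $v$.* Comparing the two ends of (2.8) shows that $vG(v)$ is nondecreasing. By (2.7), the first inequality of (2.8), and $r_1=2(p-2)v_0$,

$$\frac{\Delta_v}{2(p-2)}\ \ge\ \Big(1-\frac{v_0}{v}\Big)vG(v)\ \ge\ \Big(1-\frac{v_0}{v}\Big)v_0G(v_0), \tag{2.9}$$

where the last step is checked separately for $v\le v_0$ and $v\ge v_0$. The right side has mean zero under $F$, so $E\Delta_v\ge0$. This is the risk inequality. As $z$ is minimax (Lemma A.2), so is $\delta_h$. □

## 3. Application to control variates in simulation

Let $(y_i,x_i')'$, $i=1,\dots,n$, be a sample from a nonsingular $(p+1)$-variate normal law. The mean $\mu_x$ and covariance matrix $\Sigma_{xx}$ of the control variates are known, and $\mu_y$ is to be estimated. Let $\beta$ and $\sigma^2$ be the slope and residual variance of the regression of $y$ on $x$. Let $b$ be the least squares slope and $S$ the residual sum of squares.

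For $n\ge p+2$ we use the following facts of normal regression theory (see Muirhead (1982)).

- The slope $b$ follows (1.1) with $\theta=\beta$, $\tau^2=\sigma^2$, $\Sigma=\Sigma_{xx}^{-1}$ and $1/v\sim\chi^2_{n-p}$.
- The four quantities $b$, $S$, $\bar x$ and $\bar y-\beta'\bar x$ are independent, and $S/\sigma^2\sim\chi^2_{n-p-1}$.

For a function $\tilde b$ of $(b,S)$, put $\hat\mu(\tilde b)=\bar y-\tilde b'(\bar x-\mu_x)$. By independence, this estimator is unbiased when $E|\tilde b|<\infty$, and then

$$\operatorname{Var}\hat\mu(\tilde b)=\frac{\sigma^2}{n}\{1+EL(\tilde b)\}, \tag{3.1}$$

where $L$ is the loss (2.1) with $Q=\Sigma_{xx}$.

THEOREM 3.1. (Tan and Gleser (1992)) *In this model let $p\ge3$ and $n\ge p+2$, and put $c=n-p+1$. Suppose that $h$ satisfies* (2.3) *and $0\le r\le2(p-2)/\{c(n-p)\}$. Then*

$$b_h=\{1-h(b'\Sigma_{xx}b/S,\ S/c)\}\,b$$

*has risk at most that of $b$, and $\hat\mu(b_h)$ is unbiased with variance at most that of $\hat\mu(b)$.*

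PROOF. The difference $|b_h-b|$ is at most a constant times $S/|b|$. Since $b$ has a finite mean and a bounded density, $E|b_h|<\infty$.

If $n=p+2$, then $Ev=\infty$, so $b$ has infinite risk and both inequalities are trivial. Otherwise apply Theorem 2.1 with $w=S/c$, $v_0=1/(n-p)$ and the shrinkage function $h(u/c,w)$. Its associated $r$-function is $c\,r(u/c,w)\le2(p-2)v_0$. Now use (3.1). □

## 4. Comments

1. The plan of proving that $vG(v)$ is nondecreasing and then averaging over $v$ belongs to Strawderman (1974) and Berger (1975). The individual devices are also classical. The first inequality in (2.8) is the usual consequence of Stein's identity, obtained here by a change of variables. The reflection is the elementary symmetrization behind the one-dimensional case of Anderson's (1955) inequality. The equality in (2.8) is the heat equation, and (2.6) and (2.9) are pointwise forms of Chebyshev's covariance inequality. What we have not found in the literature is the two-sided bound (2.8), which makes a separate ordering argument unnecessary.

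2. Only the normal density is differentiated. The proof therefore applies directly to a function such as $h(u,w)=r_1/(u+\lceil w\rceil)$. This satisfies the original hypotheses but jumps in $w$, so a proof by the chain rule needs an extra argument for it.

3. The chi-square law entered the risk comparison only through the mean of the right side of (2.6). The risk inequality thus holds, with the other hypotheses unchanged, for any positive $w$ independent of $z$ with $Ew^2\le\tau^2Ew<\infty$. Scale estimates that are not chi-square were considered earlier by Gleser and Tan (1989) and by Brandwein and Strawderman (1991).

4. Domination in Theorem 2.1 is meant in the weak sense, as it must be when $r\equiv0$ is allowed. The proof also shows when it is strict. *Under the hypotheses of Theorem 2.1, the two risks agree at $(\theta,\tau^2)$ exactly when $r=0$ almost everywhere, or when $r=r_1$ almost everywhere and either $\theta=0$ or $F$ is degenerate.*

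   To see this, work in the canonical form and suppose that the risks agree. Equality in (2.5) forces $r\in\{0,r_1\}$ almost everywhere. Equality in (2.6) forces $r(s/w,w)=r(s,1)$ for almost all $(s,w)$. By (i) and (ii), $r(\cdot,1)$ is continuous, so it is identically $0$ or identically $r_1$, and $r$ equals this constant almost everywhere.

   If $r=0$ almost everywhere, the risks clearly agree. If $r=r_1$ almost everywhere, then $g=r_1(Ew)/s$, and (2.7) and the first inequality of (2.8) are equalities. The second inequality of (2.8) is then an equality for $\theta=0$ and is strict otherwise. So $vG(v)$ is constant for $\theta=0$ and strictly increasing otherwise, and (2.9) gives the assertion.

## Appendix

LEMMA A.1. *Let $p\ge3$, and let $g$ be measurable with $0\le g(y)\le C|y|^{-2}$. Then $E_v[(1+|z|^2)g(z)]<\infty$, and $\int g(y)\phi_v(y/t-\theta)\,dy$ may be differentiated under the integral sign in $t>0$ and in $v>0$.*

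PROOF. For $(t,v)$ in a compact subset of $(0,\infty)^2$, the function $\phi_v(y/t-\theta)$ and its first partial derivatives in $t$ and $v$ are bounded in absolute value by $C_1e^{-\gamma|y|^2}$, for some $C_1,\gamma>0$. Since $p\ge3$, the function $(1+|y|^2)|y|^{-2}e^{-\gamma|y|^2}$ is integrable. Dominated convergence applies. □

LEMMA A.2. *In the setting of Section 2, if $Ev<\infty$, then $z$ is minimax among all estimators based on $(z,w)$.*

PROOF. The risk of $z$ is the constant $\operatorname{tr}(Q\Sigma)Ev$. Fix $\tau=1$ and give $\theta$ the prior $N_p(0,\lambda\Sigma)$, independently of $(v,w)$. Even if $v$ is revealed, the posterior covariance matrix of $\theta$ is $\lambda v\Sigma/(\lambda+v)$. Every estimator therefore has maximum risk at least $\operatorname{tr}(Q\Sigma)E[\lambda v/(\lambda+v)]$. This increases to $\operatorname{tr}(Q\Sigma)Ev$ as $\lambda\to\infty$. □
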